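# Myopic Posterior Sampling Pays Only the Fourth Root of the Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Myopic Posterior Sampling (MPS) for Bayesian design of experiments with history-dependent penalties. Kandasamy et al. state a regret bound of order $B\sqrt{nK\Psi_n}$ for $n$ experiments and $K$ actions, where $\Psi_n$ is the maximum information gain and $B$ is a structural constant. We show that their bound is false as stated, and identify the observability hypothesis that its proof needs. Under a weaker form of that hypothesis, the unmodified algorithm has regret $O\big(B\sqrt{nK}\,(\Psi_n\log K)^{1/4}\big)$ for every prior. A lower bound for all policies matches this up to a factor of order $(\log K)^{1/4}$ once $\Psi_n\gtrsim\log^2K$. The optimal exponent of the information gain is therefore $1/4$.

## 1 Introduction

In many design of experiments (DOE) problems, the worth of a measurement depends on what has already been measured. Consider a laboratory that repeatedly picks a synthesis protocol and records the spectrum of the product. A product that is valuable in the first week may be redundant a month later, so the best protocol keeps changing. The chemistry stays the same: each protocol produces outcomes from one fixed, unknown distribution.

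Kandasamy et al. [1] model such tasks with a prior, a fixed likelihood and a penalty that depends on all the data collected. They propose MPS and compare it with a myopic oracle that knows the true parameter. Their analysis charges the regret to all the information gathered about that parameter. We show that it can be charged mainly to the *decline* in the rate at which information arrives, which is a much smaller quantity. Our contributions are as follows.

1. We show that none of the three structural conditions in [1] implies the bound claimed there, and we give an observability condition that does (Proposition 1 and Condition 1).
2. Under this condition, we improve the dependence on the information gain from $\Psi_n^{1/2}$ to $(\Psi_n\log K)^{1/4}$ (Theorem 2). Whenever the argument of [1] is valid, our bound applies with the same $B$ and is no larger than theirs.
3. We prove that no policy can improve the exponents of $B$, $n$, $K$ or $\Psi_n$ (Theorem 4).

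**Related work:** The closest work is [1], which we quote in its May 2018 version. It builds on the information-ratio method of Russo and Van Roy [2], as does our treatment of a single round. The strongest later bounds we know for posterior sampling with a changing optimal action concern contextual bandits. Following Zhang [3], Neu et al. [4] obtain order $\sqrt{nK\,\mathrm{Ent}(\theta_\star)}$, where $\mathrm{Ent}$ is entropy. Gouverneur et al. [5] replace the entropy by the information in the collected data. For general contextual bandits the square root is essentially necessary [6]. We obtain a fourth root because the likelihood in DOE does not depend on the history. Cross-learning bandits [7] have a similar structure, with one observation serving every context. Here the context is the entire data set.

Our argument uses the fact that dependence between two fresh measurements is a second difference of mutual information. This idea comes from pinning and correlation rounding [8, 9], and is developed by Reeves and Pfister [10]. We extend it to adaptive designs and to targets that change in every round. Elder [11] showed that a posterior can remain very uncertain in a data-dependent direction. Our lower bound sustains such uncertainty through most of a run on a prescribed entropy budget. Its prior is modelled on exponential invariant intensities for independent random walks [12]. The failure of posterior sampling under indirect feedback is known in partial monitoring [13].

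## 2 Set up and Method

The parameter space $\Theta$ and outcome space $\mathcal Y$ are standard Borel, and the action space $\mathcal X$ has $K\ge2$ elements. A parameter $\theta_\star$ is drawn from a known prior. In round $t$, a policy draws an action $X_t$ from a distribution determined by the data $D_{t-1}=((X_s,Y_s))_{s<t}$. It then observes $Y_t\sim P_{\theta_\star,X_t}$ and incurs a penalty $\lambda(\theta_\star,D_t)\in[0,1]$, which it need not observe.

**Notation:** We write $\oplus$ for concatenation, $Pg=\int g\,dP$, and $I$ for mutual information. Logarithms are natural and all functions are measurable.

### Posterior sampling and its benchmark

The look-ahead penalty and the *one-step gap* are
$$
\lambda^+(\theta,D,x)=\int\lambda(\theta,D\oplus(x,y))\,P_{\theta,x}(dy),\qquad
\gamma(\theta,D,x)=\lambda^+(\theta,D,x)-\min_{x'}\lambda^+(\theta,D,x').
$$
Let $x^\star(\theta,D)$ minimise $\lambda^+(\theta,D,\cdot)$, with a fixed rule for ties. The *myopic oracle* plays $x^\star(\theta_\star,\cdot)$ on its own data, which we denote by $D_t^\star$.

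> **Algorithm 1 (MPS [1]).** In round $t$, draw $\theta_t$ from the posterior given $D_{t-1}$, play $X_t=x^\star(\theta_t,D_{t-1})$, and record the outcome.

The Bayesian regret of a policy $\pi$ is
$$
R_n(\pi)=\mathbb E\sum_{t=1}^n\lambda(\theta_\star,D_t)-\mathbb E\sum_{t=1}^n\lambda(\theta_\star,D^\star_t).
$$
For $D$ of length $t-1<n$, let $Q(\theta,D,x)$ be the expected sum of penalties in rounds $t,\dots,n$ under $\theta$, when we start from $D$, play $x$, and then follow the oracle. The *advantage* is
$$
A(\theta,D,x)=Q(\theta,D,x)-Q(\theta,D,x^\star(\theta,D)).
$$

## 3 Examples

Any loss $\mu(\theta,D,x)\in[0,1]$ defines a penalty
$$
\lambda(\theta,D\oplus(x,y))=\mu(\theta,D,x)-\min_{x'}\mu(\theta,D,x'). \tag{1}
$$
The oracle then pays nothing, and the advantage equals the right side of (1). Our main theorem covers each of the following choices.

**Goals that change with the data.** Take $\mu=P_{\theta,x}g_{D,x}$, where $g_{D,x}(y)\in[0,1]$ scores a new outcome in the light of earlier ones. The score may measure similarity to known products, or come from a model refitted after each experiment. Its dependence on $D$ is unrestricted.

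**Active regression.** Let $Y=f_\theta(x)+\mathcal N(0,\sigma^2)$, and let $\hat f_D$ be any estimator, with $f_\theta$ and $\hat f_D$ valued in $[0,1]$. The loss $\mu=1-|f_\theta(x)-\hat f_D(x)|$ asks for an experiment where the current fit is worst. It is unobserved and nonlinear in $f_\theta$.

**Bandits.** In the same model, $\mu=1-f_\theta(x)$ gives the usual cumulative regret.

## 4 Theoretical Analysis

Let $\Psi_n=\sup_\pi I(\theta_\star;D_n)$ be the maximum information gain, assumed finite. Like [1], our upper bound uses only the inequality $I(\theta_\star;D_n)\le\Psi_n$ for the data collected by MPS.

The main theorem of [1] asserts that
$$
R_n(\mathrm{MPS})\le B\sqrt{nK\Psi_n/2} \tag{2}
$$
if any one of the following holds for all $\theta$.

- *Episodic penalties* ($B=H$). Rounds form blocks of length $H$, and the penalty depends on the data only through the current block.
- *Recoverability* ($B=1/(1-\alpha)$, with $0\le\alpha<1$). For every real $\epsilon$, if $\lambda(\theta,D)\le\lambda(\theta,D')+\epsilon$, then $\min_x\lambda^+(\theta,D,x)\le\min_x\lambda^+(\theta,D',x)+\alpha\epsilon$. The induction in [1] uses both signs of $\epsilon$.
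- *More data is better* ($B=2$). For every $k\ge1$, extending $D$ does not increase the expected penalty after $k$ further oracle steps.

**Proposition 1.** *For every sufficiently large multiple $n$ of $3$, there are problems with $K=|\Theta|=2$, and hence $\Psi_n\le\log2$, of each of these kinds.*

*(a) All three conditions hold, and every policy has $R_n=n/2$.*

*(b) The penalty is independent of $\theta$ and episodic with $H=3$, and MPS has $R_n\ge n/7$.*

*(c) The penalty is independent of $\theta$, more data is better, and every policy has $R_n\ge n/7$.*

*Proof.* Take $\Theta=\mathcal X=\{1,2\}$ with the uniform prior.

(a) Let outcomes be constant, and let the penalty indicate that the last action differs from $\theta$. An oracle step gives penalty zero from any history, so all three conditions hold, with $H=1$ and $\alpha=0$. Every policy errs with probability $1/2$ in each round.

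(b) Let $Y$ be Bernoulli with mean $1/2-\delta$ if $x=\theta$, and $1/2+\delta$ otherwise. In the first two rounds of a block, the penalty is the outcome. In the third, it indicates that the first two actions of the block differ. The oracle plays $\theta$ twice and pays nothing in the third round. As $\delta\downarrow0$ with $n$ fixed, every posterior tends to the uniform distribution. The two actions of MPS therefore differ with probability tending to $1/2$, and $R_n\to n/6$.

(c) Let $Y$ be Bernoulli with mean $1/n$ if $x=\theta$, and zero otherwise. Let $\lambda(D)$ indicate that all outcomes in $D$ are zero, and put $\beta=1-1/n$. After $k$ oracle steps from $D$, the expected penalty is $\lambda(D)\beta^k$, so more data is better.

Fix the random seed of a policy. Along the all-zero history it plays the two actions $N_1$ and $N_2$ times in the first $t$ rounds, regardless of $\theta$. Its expected penalty in round $t$ is $(\beta^{N_1}+\beta^{N_2})/2\ge\beta^{t/2}$. Thus
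$$
R_n\ge\sum_{t=1}^n(\beta^{t/2}-\beta^t)=n\big((1-e^{-1/2})^2+o(1)\big),
$$
and $(1-e^{-1/2})^2>1/7$. ∎

The proof in [1] applies Pinsker's inequality to the oracle's expected total penalty $q_t(x,y)$, viewed as a function of the next outcome $y$. This step treats $q_t$ as the same function for every $\theta$, which none of the three conditions guarantees. We now state a weaker requirement that suffices.

Say that a statistic $g:\mathcal Y\to\mathbb R$ has *scale $B$ at $x$* if
$$
\log Pe^{s(g-Pg)}\le s^2B^2/8
$$
for all real $s$ and every mixture $P$ of the laws $(P_{\theta,x})_\theta$. By Hoeffding's lemma, this holds if $g$ takes values in an interval of length $B$. It also holds with $B^2=1+4\sigma^2$ if, under every $P_{\theta,x}$, the statistic is $\sigma^2$-sub-Gaussian with mean in $[0,1]$.

**Condition 1 (Observability).** A bounded function $\Gamma(\theta,D,x)$ satisfies this condition if
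$$
\Gamma(\theta,D,x)\le\mu(\theta,D,x)-\mu(\theta,D,x^\star(\theta,D))\quad\text{for all }\theta,D,x,
$$
where $\mu$ has one of the following forms. The statistics may depend on $D$ and $x$, but not on $\theta$.

- **1.1 (Linear).** $\mu(\theta,D,x)=P_{\theta,x}g_{D,x}$, where $g_{D,x}$ has scale $B$ at $x$.
- **1.2 (Lipschitz).** There are $M$ statistics $g_{D,x,j}$ of scale $B$ at $x$ such that, for all $\theta,\theta'$,
$$
|\mu(\theta,D,x)-\mu(\theta',D,x)|\le\max_{j\le M}\big|P_{\theta,x}g_{D,x,j}-P_{\theta',x}g_{D,x,j}\big|.
$$

If $q_t$ is independent of $\theta$ and has range at most $B$, as the argument of [1] needs, then $A$ satisfies Condition 1.1 with $g_{D,x}=q_t(x,\cdot)$. The first and third examples of Section 3 also satisfy Condition 1.1. The second satisfies Condition 1.2 with $M=1$.

Our main theorem replaces $\Psi_n$ by
$$
\widetilde\Psi_n(M)=\min\Big\{\Psi_n,\;4\sqrt{\Psi_n\,\big(3+2\log(MK)\big)}\Big\}.
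$$

**Theorem 2.** *If the advantage satisfies Condition 1.1, then for every prior and likelihood,*
$$
R_n(\mathrm{MPS})\;\le\;B\sqrt{\frac{nK\,\widetilde\Psi_n(1)}2}\;\le\;B\sqrt{2nK}\,\big(\Psi_n(3+2\log K)\big)^{1/4}.
$$
*If it satisfies Condition 1.2, then $R_n(\mathrm{MPS})\le B\sqrt{2nK\,\widetilde\Psi_n(2M)}$.*

The first bound never exceeds (2), and is strictly smaller once $\Psi_n>16(3+2\log K)$. It requires no tuning of the algorithm. For fixed $B$ and $K$, the resulting orders are as follows.

| Available bound on $\Psi_n$ | Square-root bound (2) | Theorem 2 |
|---|---|---|
| $\log\lvert\Theta\rvert$ (finite parameter set) | $\sqrt{n\log\lvert\Theta\rvert}$ | $\sqrt n\,(\log\lvert\Theta\rvert)^{1/4}$ |
| $d\log n$ (parametric growth) | $\sqrt{nd\log n}$ | $\sqrt n\,(d\log n)^{1/4}$ |
| $n^{c}$ (polynomial growth) | $n^{1/2+c/2}$ | $n^{1/2+c/4}$ |
| $n\log\lvert\mathcal Y\rvert$ (finite outcome set, any prior) | vacuous | $n^{3/4}(\log\lvert\mathcal Y\rvert)^{1/4}$ |

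Under recoverability, observability need only be checked for one step.

**Corollary 3.** *Assume recoverability. If the one-step gap satisfies either form of Condition 1 with scale $\sigma$, then the corresponding bound of Theorem 2 holds with $B=\sigma/(1-\alpha)$. In particular, if $\lambda$ is independent of $\theta$, the first bound holds with $B=1/(1-\alpha)$.*

Together with Proposition 1, this shows that for observed penalties recoverability is the only one of the three conditions that implies (2).

Our next result shows that the fourth root cannot be improved, even by policies that plan ahead.

**Theorem 4.** *Let $K\ge2$, $\alpha\in[0,1)$, $B=1/(1-\alpha)$, $n\ge B$ and $\psi\ge6(4+\log K)^2$. There is a problem with $K$ actions, finite $\Theta$ and $\Psi_n\le\mathrm{Ent}(\theta_\star)\le\psi$, which is recoverable with constant $\alpha$ and whose advantage satisfies Condition 1.1 with scale $B$, such that every policy $\pi$ has*
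$$
R_n(\pi)\ge\frac1{14000}\min\big\{n,\;B\sqrt{nK}\,\psi^{1/4}\big\}.
$$

In this range, Theorems 2 and 4 and the trivial bound $R_n\le n$ determine the worst-case Bayesian regret up to a factor $O((\log K)^{1/4})$. For fixed $K$ they determine it up to a constant.

Finally, the classical greedy argument [14, 15] carries the improvement over to the globally optimal benchmark.

**Corollary 5.** *Suppose $F=1-\lambda$ depends only on the multiset of action–outcome pairs. Suppose also that*
$$
0\le F(D'\oplus z)-F(D')\le F(D\oplus z)-F(D)\le\sigma
$$
*for all pairs $z$ and multisets $D\subseteq D'$. Let $\mathrm{OPT}_n(\theta)$ be the supremum of the expected value of $F$ over adaptive $n$-step policies that know $\theta$. Then MPS satisfies*
$$
\mathbb EF(D_n)\ge(1-1/e)\,\mathbb E\,\mathrm{OPT}_n(\theta_\star)-\sigma\sqrt{nK\,\widetilde\Psi_n(1)/2}.
$$

All remaining proofs are in Appendix B.

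## 5 Conclusion

When the goal changes with the data and the likelihood stays fixed, the regret of MPS for observable penalties scales with the fourth root of the information gain. This exponent is optimal. We have not determined whether the factor $(\log K)^{1/4}$ is necessary, and our lower bound does not cover $\Psi_n\ll\log^2K$. Condition 1 also excludes problems where the merit of an experiment can be learned only from other experiments, as may happen for general parameter-estimation losses.

## A Some Ancillary Material

Fix an action $x$ and a distribution for $\theta$. Given $\theta$, let $Z_1,Z_2,\dots$ be independent draws from $P_{\theta,x}$. Define
$$
i_j=I(\theta;Z_{j+1}\mid Z_{1:j}),\qquad j\ge0,
$$
and assume $i_0<\infty$. A *label* is a finitely valued random variable that is independent of the sequence $(Z_j)$ given $\theta$.

The first lemma is a variant of the Pinsker step in [2].

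**Lemma 6.** *Let $W$ be a label with $\mathbb P(W\ne0)=p$, and let each $g_w$ have scale $B$ at $x$. Then*
$$
\sum_{w\ne0}\mathbb P(W=w)\,\big|\mathbb E[g_w(Z_1)\mid W=w]-\mathbb Eg_w(Z_1)\big|\le B\sqrt{p\,I(W;Z_1)/2}.
$$

*Proof.* Let $P$ be the law of $Z_1$, and $P_w$ its law given $W=w$. The Donsker–Varadhan inequality gives, for all real $s$,
$$
s(P_wg_w-Pg_w)\le\mathrm{KL}(P_w\|P)+s^2B^2/8.
$$
Optimising over $s$ yields $|P_wg_w-Pg_w|\le B\sqrt{\mathrm{KL}(P_w\|P)/2}$. Now apply Cauchy–Schwarz and $I(W;Z_1)=\sum_w\mathbb P(W=w)\mathrm{KL}(P_w\|P)$. ∎

The second lemma says that one observation can be very informative about a label of small entropy only if the information rate is about to fall.

**Lemma 7.**

*(a) For all $j$, we have $i_j\le i_0$. If $U$ is independent of $(Z_j)$ given $\theta$, then $I(\theta;Z_{j+1}\mid Z_{1:j},U)\le i_j$.*

*(b) Every label $W$ satisfies $I(W;Z_1)\le i_0$ and, for every integer $m\ge1$,*
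$$
I(W;Z_1)\le\frac1m\sum_{j=0}^{m-1}(i_0-i_j)+\frac{\mathrm{Ent}(W)}m.
$$

*Proof.* Conditional independence and the chain rule give
$$
i_0=I(\theta,Z_{1:j};Z_{j+1})=I(Z_{1:j};Z_{j+1})+i_j \tag{3}
$$
and
$$
i_j=I(\theta,U;Z_{j+1}\mid Z_{1:j})\ge I(\theta;Z_{j+1}\mid Z_{1:j},U).
$$
This proves (a).

The first claim in (b) is the data processing inequality. For the second, $(W,Z_1)$ and $(W,Z_{j+1})$ have the same law, so (3) gives
$$
I(W;Z_1)\le I(W,Z_{1:j};Z_{j+1})=(i_0-i_j)+I(W;Z_{j+1}\mid Z_{1:j}).
$$
Average over $j=0,\dots,m-1$. The last terms sum to $I(W;Z_{1:m})\le\mathrm{Ent}(W)$. ∎

## B Proofs

### B.1 Notation and Set up

Put $V(\theta,D)=Q(\theta,D,x^\star(\theta,D))$, with $V=0$ on sequences of length $n$. Then
$$
\mathbb EA(\theta_\star,D_{t-1},X_t)=\mathbb E\big[\lambda(\theta_\star,D_t)+V(\theta_\star,D_t)-V(\theta_\star,D_{t-1})\big].
$$
Summing gives the performance difference identity [16], also used in [1]:
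$$
R_n(\pi)=\mathbb E\sum_{t=1}^nA(\theta_\star,D_{t-1},X_t). \tag{4}
$$

Write $i_j(D,x)$ for the quantity $i_j$ of Appendix A when $\theta$ follows the posterior given $D$. Since $X_t$ is independent of $\theta_\star$ given $D_{t-1}$, the chain rule gives
$$
\mathbb E\sum_{t=1}^ni_0(D_{t-1},X_t)=I(\theta_\star;D_n)\le\Psi_n. \tag{5}
$$

Let $p_t(x)=\mathbb P(X_t=x\mid D_{t-1})$ and $k_t(x)=1+\#\{s<t:X_s=x\}$. For $\varepsilon>0$, set $m_k=\lfloor\varepsilon k\rfloor+1$ and define
$$
C_t(x)=\frac1m\sum_{j=0}^{m-1}\big(i_0(D_{t-1},x)-i_j(D_{t-1},x)\big),\qquad m=m_{k_t(x)}.
$$
This nonnegative quantity measures the decline in the information rate over $m$ hypothetical repetitions of $x$. The next lemma bounds its total, whether or not the policy performs those repetitions.

**Lemma 8.** *Every policy satisfies $\mathbb E\sum_{t=1}^nC_t(X_t)\le\varepsilon\Psi_n/2$.*

*Proof.* Fix $x$. Let $\tau_k$ be the round of its $k$th use, with $\tau_k=\infty$ if there is none by round $n$. Define
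$$
a_{k,j}=\mathbb E\big[\mathbf 1\{\tau_k\le n\}\,i_j(D_{\tau_k-1},x)\big],\qquad a_k=a_{k,0}.
$$

We first show that $a_{k+1,j}\le a_{k,j+1}$. Let $\mathcal G_t=\sigma(D_t,X_{t+1})$ for $t<n$ and $\mathcal G_n=\sigma(D_n)$, and put $S_t=i_j(D_t,x)$. Then $\mathbb E[S_t\mid\mathcal G_{t-1}]$ equals $I(\theta_\star;Z_{j+1}\mid Z_{1:j},Y_t)$, computed under the conditional law given $\mathcal G_{t-1}$. By Lemma 7(a), $(S_t)$ is a nonnegative supermartingale. On $\{X_t=x\}$, the outcome $Y_t$ is one more draw from $P_{\theta_\star,x}$, so
$$
\mathbb E[S_t\mid\mathcal G_{t-1}]=i_{j+1}(D_{t-1},x)\quad\text{on }\{X_t=x\}. \tag{6}
$$
We have $\{\tau_k=t\}\in\mathcal G_{t-1}$ for every $k$. Hence $\tau_k\wedge n\le(\tau_{k+1}-1)\wedge n$ are bounded stopping times. Nonnegativity, optional stopping and (6), in that order, give
$$
a_{k+1,j}\le\mathbb E\big[\mathbf 1\{\tau_k\le n\}S_{(\tau_{k+1}-1)\wedge n}\big]
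\le\mathbb E\big[\mathbf 1\{\tau_k\le n\}S_{\tau_k}\big]=a_{k,j+1}.
$$

Iterating this and using $i_j\le i_0$, we obtain $a_{k+j}\le a_{k,j}\le a_k$. Thus $b_l=a_l-a_{l+1}$ is nonnegative. Also $a_l=0$ for $l>n$. The contribution of $x$ to the sum in the lemma is
$$
\begin{aligned}
\sum_{k\ge1}\frac1{m_k}\sum_{j=0}^{m_k-1}(a_k-a_{k,j})
&\le\sum_{k\ge1}\frac1{m_k}\sum_{j=0}^{m_k-1}\sum_{d=0}^{j-1}b_{k+d}\\
&=\sum_{l\ge1}b_l\sum_{d=0}^{l-1}\Big(1-\frac{d+1}{m_{l-d}}\Big)_+\\
&\le\sum_{l\ge1}b_l\,\frac{m_l-1}2
\;\le\;\frac\varepsilon2\sum_{l\ge1}l\,b_l
\;=\;\frac\varepsilon2\sum_{k\ge1}a_k .
\end{aligned}
$$
The third line uses $m_{l-d}\le m_l$. Summed over $x$, the quantities $\sum_ka_k$ give the left side of (5). ∎

### B.2 Proof of Theorem 2

We first bound the information gained about labels that may be chosen afresh in every round.

**Lemma 9.** *Fix a policy and $M\ge1$. For each $t$, $D_{t-1}$ and $x$, choose a label $W$ whose entropy under the posterior is at most $p_t(x)\log(eM/p_t(x))$. Let $I_t(x)=I(W;Z_1)$ under that posterior, with $Z_1$ drawn at $x$. Then*
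$$
\mathbb E\sum_{t=1}^n\sum_{x}\sqrt{p_t(x)I_t(x)}\le\sqrt{nK\,\widetilde\Psi_n(M)}.
$$

*Proof.* Call the left side $\Sigma$. Inside sums over $(t,x)$, abbreviate $p=p_t(x)$ and $k=k_t(x)$. Terms with $p=0$ are read as zero.

Since $I_t(x)\le i_0(D_{t-1},x)$, Cauchy–Schwarz and (5) give $\Sigma\le\sqrt{nK\Psi_n}$. It remains to obtain the second term in $\widetilde\Psi_n(M)$, and we may assume $\Psi_n>0$.

Lemma 7(b) with $m=m_k>\varepsilon k$ gives
$$
I_t(x)\le C_t(x)+\frac{p\log(eM/p)}{\varepsilon k}.
$$
Split the square root, apply Cauchy–Schwarz to each part, and use Lemma 8. This gives
$$
\Sigma\le\sqrt{\frac{nK\varepsilon\Psi_n}2}+\sqrt{\frac{T_1T_2}\varepsilon},
\qquad
T_1=\mathbb E\sum_{t,x}\frac p{\sqrt k},\quad
T_2=\mathbb E\sum_{t,x}\frac{p\log(eM/p)}{\sqrt k}. \tag{7}
$$

Let $N_x$ be the total number of uses of $x$. For any nonnegative, nonincreasing, integrable $f$ on $(0,n]$, concavity of its integral gives
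$$
\mathbb E\sum_{t,x}p\,f(k)=\mathbb E\sum_x\sum_{l=1}^{N_x}f(l)\le K\int_0^{n/K}f(s)\,ds. \tag{8}
$$
In particular, $T_1\le2\sqrt{nK}$.

For every $u>0$, the inequality $\log(u/p)\le u/p-1$ gives $p\log(e/p)\le u+p\log(1/u)$. Taking $u=\sqrt{k/(nK)}$ and applying (8),
$$
\begin{aligned}
T_2&\le T_1\log M+\sqrt{nK}+\frac K2\int_0^{n/K}\frac{\log(nK/s)}{\sqrt s}\,ds\\
&=T_1\log M+\sqrt{nK}\,(3+2\log K)\;\le\;\sqrt{nK}\,\ell,
\end{aligned}
$$
where $\ell=3+2\log(MK)$. With $\varepsilon=2\sqrt{\ell/\Psi_n}$, inequality (7) becomes $\Sigma\le2\sqrt{nK}\,(\ell\Psi_n)^{1/4}$, as required. ∎

**Proof of Theorem 2.** We prove both bounds for $\mathbb E\sum_t\Gamma(\theta_\star,D_{t-1},X_t)$, where $\Gamma$ is any function satisfying Condition 1. Taking $\Gamma=A$ and using (4) then gives the theorem.

Condition on $D_{t-1}=D$. Let $E_x=\{x^\star(\theta_\star,D)=x\}$ and $\mu_x(\theta)=\mu(\theta,D,x)$. Under MPS, $\mathbb P(E_x)=p_t(x)$ and $X_t$ is independent of $\theta_\star$. Therefore
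$$
\mathbb E\,\Gamma(\theta_\star,D,X_t)\le\sum_xr_x,\qquad
r_x=p_t(x)\,\mathbb E\mu_x(\theta_\star)-\mathbb E[\mathbf 1_{E_x}\mu_x(\theta_\star)].
$$

*Condition 1.1.* Take $W=\mathbf 1_{E_x}$, whose entropy is at most $p_t(x)\log(e/p_t(x))$. By Lemma 6,
$$
r_x=p_t(x)\big(\mathbb Eg_{D,x}(Z_1)-\mathbb E[g_{D,x}(Z_1)\mid W=1]\big)\le B\sqrt{p_t(x)I(W;Z_1)/2}.
$$
Sum over $x$ and $t$, average over the data, and apply Lemma 9 with $M=1$.

*Condition 1.2.* Put
$$
d_x(\theta)=\max_{j\le M}\big|P_{\theta,x}g_{D,x,j}-\mathbb Eg_{D,x,j}(Z_1)\big|.
$$
Then $|\mu_x(\theta)-\mu_x(\theta')|\le d_x(\theta)+d_x(\theta')$. Let $\theta'$ be an independent posterior draw, and let $E'_x$ be an event of probability $p_t(x)$ that is independent of everything else. We have
$$
r_x=\mathbb E\big[\mathbf 1_{E_x}(\mu_x(\theta')-\mu_x(\theta_\star))\big]
\le\mathbb E[\mathbf 1_{E_x}d_x(\theta_\star)]+\mathbb E[\mathbf 1_{E'_x}d_x(\theta_\star)].
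$$
For $E\in\{E_x,E'_x\}$, define a label $W$ that is $0$ off $E$. On $E$, let it record the index and the sign attaining $d_x(\theta_\star)$. Its entropy is at most $p_t(x)\log(2eM/p_t(x))$, and Lemma 6 gives
$$
\mathbb E[\mathbf 1_Ed_x(\theta_\star)]\le B\sqrt{p_t(x)I(W;Z_1)/2}.
$$
Apply Lemma 9, with $2M$ in place of $M$, to each of the two families of labels, and add the results. ∎

### B.3 Proofs of Corollaries 3 and 5

**Proof of Corollary 3.** Apply recoverability with $\epsilon=\lambda(\theta,D)-\lambda(\theta,D')$, and again with $D$ and $D'$ exchanged. This shows that
$$
\min_x\lambda^+(\theta,D,x)=\alpha\lambda(\theta,D)+b(\theta)
$$
for some function $b$. Each oracle step thus multiplies a difference in expected penalties by $\alpha$. In round $t$,
$$
A=(1+\alpha+\dots+\alpha^{n-t})\,\gamma\le\frac{\gamma}{1-\alpha}. \tag{9}
$$
Dividing $\mu$ and the statistics by $1-\alpha$ verifies Condition 1 for $A$. If $\lambda$ is independent of $\theta$, then $\gamma$ satisfies Condition 1.1 with $g_{D,x}(y)=\lambda(D\oplus(x,y))$, which has scale $1$. ∎

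**Proof of Corollary 5.** Let $h_{D,x}(y)=F(D\oplus(x,y))-F(D)\in[0,\sigma]$. The one-step gap satisfies Condition 1.1 with $g_{D,x}=-h_{D,x}$. Writing $\gamma_t=\gamma(\theta_\star,D_{t-1},X_t)\ge0$, Section B.2 gives
$$
\sum_{t=1}^n\mathbb E\gamma_t\le\sigma\sqrt{nK\,\widetilde\Psi_n(1)/2}.
$$
Fix $\theta$ and $D$, and let $D^\circ$ be a fresh run of any $n$-step policy under $\theta$. Monotonicity and diminishing increments give
$$
\mathbb EF(D^\circ)\le\mathbb EF(D\oplus D^\circ)\le F(D)+n\max_xP_{\theta,x}h_{D,x}.
$$
Hence $e_t=\mathbb E[\mathrm{OPT}_n(\theta_\star)-F(D_t)]$ satisfies $e_t\le(1-1/n)e_{t-1}+\mathbb E\gamma_t$. Unroll this recursion, using $e_0\le\mathbb E\,\mathrm{OPT}_n(\theta_\star)$ and $(1-1/n)^n\le1/e$. ∎

### B.4 Proof of Theorem 4

We give each action many rare features, with prior odds spread over $L$ levels. As data accumulate, successive levels supply features whose posterior probability is of order $1/K$. The penalty always asks about one such feature per action. The prior has entropy $O(L^2)$, and the regret is of order $B\sqrt{nKL}$.

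**Parameters.** Set
$$
L=\big\lfloor\sqrt{\psi/6}\big\rfloor,\qquad
\delta=\min\Big\{1-\alpha,\ \tfrac14\sqrt{K/n}\,\psi^{1/4}\Big\},\qquad w=-\log(4K).
$$
Then $L>3+\log K$, so $L\ge4$, and
$$
\frac{3n\delta^2}K\le\frac{3\sqrt\psi}{16}\le\frac{3\sqrt6}{16}(L+1)\le L-1. \tag{10}
$$

**Prior.** For $j=1,\dots,L$, let $\rho_j=1/(1+4Ke^j)$, whose log-odds are $w-j$. Let the index set $\mathcal I$ contain $\lceil2/(K\rho_j)\rceil$ indices of level $j$. The parameter is an array of independent bits $(\theta_{x,i})_{x\in\mathcal X,\,i\in\mathcal I}$, where a bit of level $j$ equals one with probability $\rho_j$.

For each action, the probabilities at each level sum to a number in $[2/K,3/K]$. Also $\log(e/\rho_j)\le3+\log K+L\le2L$. Therefore
$$
\Psi_n\le\mathrm{Ent}(\theta_\star)\le K\sum_{j=1}^L\frac3K\log\frac e{\rho_j}\le6L^2\le\psi.
$$

**Likelihood.** A *reading* of action $x$ is a Gaussian vector in $\mathbb R^{\mathcal I}$ with mean $(\delta/\sqrt K)\,\theta_{x,\cdot}$ and identity covariance. An experiment at $x$ returns one reading of every action and $K$ extra readings of $x$. All readings are independent given $\theta$.

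We may generate an infinite list of readings for each action in advance. Before round $t$, the policy has seen the first
$$
s_t(x)=t-1+K\,(k_t(x)-1)
$$
readings of $x$. This count is strictly increasing in $t$.

The policy's action probabilities cancel in Bayes' rule, so the bits remain independent under the posterior. After $s$ readings of $x$, a bit of level $j$ has posterior log-odds $w-j+\xi$, where $\xi$ is its log-likelihood ratio. For deterministic $s$, given that the bit equals one, $\xi\sim\mathcal N(v/2,v)$ with $v=s\delta^2/K$.

**Candidates.** Call an index a *candidate* for $x$ if its posterior log-odds lie in $[w-1,w)$. Its posterior probability then lies in $[1/(12K),1/(4K)]$.

Fix $x$ and a deterministic count $s\le3n$. By (10), $v/2+\sqrt v\le v+1/2<L$. Hence $\xi\sim\mathcal N(v/2,v)$ satisfies $\mathbb P(0\le\xi<L)\ge1/3$, including when $v=0$. Since candidates have posterior probability at most $1/(4K)$,
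$$
\begin{aligned}
\sum_i\mathbb P(i\text{ is a candidate})
&\ge4K\sum_i\mathbb P(i\text{ is a candidate},\ \theta_{x,i}=1)\\
&\ge8\sum_{j=1}^L\mathbb P(j-1\le\xi<j)\;\ge\;\frac83.
\end{aligned}
$$
At a deterministic count, these events are independent across $i$. Thus
$$
\mathbb P(x\text{ has no candidate after }s\text{ readings})\le e^{-8/3}<\frac1{12}. \tag{11}
$$

Let $n'=\lceil n/2\rceil$, and let $G_t$ be the number of actions that have a candidate before round $t$. At least $K/2$ actions are used at most $2n'/K$ times in the first $n'$ rounds. For each of these, $s_1(x),\dots,s_{n'}(x)$ are distinct elements of $\{0,\dots,3n'-1\}$. So on every sample path,
$$
\sum_{t\le n'}G_t\ge\frac{n'K}2-\#\{(x,s):0\le s<3n',\ x\text{ has no candidate after }s\text{ readings}\}.
$$
The last count depends only on the lists of readings. By (11), every policy satisfies
$$
\sum_{t\le n'}\mathbb EG_t\ge\frac{n'K}2-\frac{3n'K}{12}\ge\frac{nK}8. \tag{12}
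$$

**Penalty.** Given $D$, let $i$ be the first candidate for $x$ in a fixed ordering of $\mathcal I$. Let $q_x$ be its posterior probability, and put $u(\theta,D,x)=\theta_{x,i}-q_x$. If $x$ has no candidate, put $u=q_x=0$.

Let $\Delta=\mathbb P(0\le\mathcal N(0,1)\le\delta)$. Since $\delta\le1$, we have $\delta/3\le\Delta\le\delta/2$. Define $\lambda(\theta,\emptyset)=0$ and
$$
\lambda(\theta,D\oplus(x,y))=\alpha\lambda(\theta,D)+\Delta\Big(\max_{x'}u(\theta,D,x')-u(\theta,D,x)\Big).
$$
The second term is the one-step gap $\gamma$. It lies in $[0,2\Delta]\subseteq[0,1-\alpha]$, so $\lambda\in[0,1]$. Moreover $\min_x\lambda^+=\alpha\lambda$, so the problem is recoverable.

To check observability, sum coordinate $i$ over the $K$ extra readings of $x$. This sum has law $\mathcal N(\sqrt K\delta\,\theta_{x,i},K)$, so it is positive with probability $1/2+\Delta\theta_{x,i}$. The statistic
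$$
g_{D,x}=\tfrac12+\Delta q_x-\mathbf 1\{\text{the sum is positive}\}
$$
therefore has scale $1$ and mean $-\Delta u(\theta,D,x)$. If $x$ has no candidate, take $g_{D,x}=0$. So $\gamma$ satisfies Condition 1.1 with scale $1$. By (9), the advantage satisfies it with scale $B$.

**Regret.** Condition on $D_{t-1}$. Each $u(\theta_\star,D_{t-1},x)$ has mean zero, and $X_t$ is independent of $\theta_\star$. The expected gap is therefore $\Delta\,\mathbb E\max_xu$, whichever action the policy takes.

Put $q=\sum_xq_x$, so that $G_t/(12K)\le q\le1/4$. With probability at least $q-q^2/2\ge7q/8$, some selected candidate has bit one, and then $\max_xu\ge7/8$. Otherwise $\max_xu=-\min_xq_x\ge-q/2$. Hence
$$
\mathbb E[\gamma(\theta_\star,D_{t-1},X_t)\mid D_{t-1}]
\ge\Delta\Big(\frac{49}{64}-\frac12\Big)q\ge\frac{\Delta q}4\ge\frac{\delta\,G_t}{144K}. \tag{13}
$$

For $t\le n'$ we have $n-t+1\ge n/2\ge B/2$. The factor in (9) is then
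$$
B(1-\alpha^{n-t+1})\ge B(1-e^{-1/2})\ge B/3.
$$
Later rounds contribute nonnegative terms to (4). Combining (4), (9), (12) and (13),
$$
R_n(\pi)\ge\frac B3\cdot\frac\delta{144K}\cdot\frac{nK}8=\frac{B\delta n}{3456}
\ge\frac1{14000}\min\big\{n,\;B\sqrt{nK}\,\psi^{1/4}\big\}.\qquad∎
$$
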